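# REPAIRING AN ARBITRARY PRIOR ON DISTRIBUTION FUNCTIONS: SHARP THRESHOLDS FOR THE COST IN MARGINAL LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an arbitrary prior on the distributions on $\mathbb R^d$ be given. Suppose it may be replaced by any prior whose marginal likelihood for $n$ iid observations is at least $e^{-r_n}$ times the original one, where $r_n$ is positive and nondecreasing. We determine what can then be guaranteed for the posterior of the distribution function. If $r_n/\log n\to\infty$, the posterior can be given a Brownian bridge limit about the empirical distribution function. If $r_n$ is of order $\log n$, the rate $n^{-1/2}$ can always be obtained, but the Brownian bridge in general cannot. If $r_n/\log n$ decreases to zero, the smallest error in the uniform norm that can be guaranteed for all priors is asymptotic to $\{\log(r_n^{-1}\log n)/(2n)\}^{1/2}$. The positive results are uniform over the prior and over all samples outside a marginal null set. In particular, every prior is arbitrarily close in total variation to one whose posterior obeys an iterated logarithm bound.

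*Key words and phrases:* Bernstein–von Mises theorem, contaminated priors, law of the iterated logarithm, limiting posterior distributions, marginal likelihood, mixture priors.

## 1. Introduction

In a regular finite dimensional model, a positive and continuous prior density is enough for a normal approximation to the posterior. Nothing of the kind is true for an unknown distribution function. Freedman (1965) showed that, already on the integers, most priors are inconsistent at most distributions, in the sense of category. Freedman and Diaconis (1983) found inconsistent mixtures of Dirichlet priors. Rivoirard and Rousseau (2012) found priors with nearly optimal rates for the density under which the posterior of a linear functional is wrongly centered.

Positive results have therefore been obtained family by family. See Lo (1987) for Dirichlet priors, Kim and Lee (2004) for priors neutral to the right, and Castillo and Nickl (2014) for histogram and wavelet priors. The general theorems of Castillo and Rousseau (2015) and Rosa (2026) require an approximate invariance of the prior, which must be checked in each case.

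Brunner and Lo (1996) observed that a posterior limit which holds uniformly over a family of priors passes to every mixture of the family, whatever the mixing distribution. This can be read as a method of repair. Draw $\phi$ from any prior $v$ on the distributions on the line, and then draw $F$ from a Dirichlet process with shape $c\phi$. By their Theorem 2.1, the posterior of $F$ has a Brownian bridge limit. However, little of $v$ survives. If $v$ lives on continuous distributions, the marginal likelihood of every sample without ties is multiplied by $\prod_{l<n}c/(c+l)=\exp\{-(1+o(1))n\log n\}$. We ask how much of a prior has to be given up to make its posterior reliable.

For a prior $v$ on the distributions on $\mathbb R^d$, let $m_n^v=\int\phi^n\,v(d\phi)$ be the marginal distribution of $n$ observations. A *budget* is a positive nondecreasing sequence $r=(r_n)$. A prior $\pi$ is an *$r$-modification* of $v$ if

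$$m_n^\pi\ge e^{-r_n}m_n^v\quad\text{for all }n\ge1.\tag{1.1}$$

Thus the Bayes factor of $v$ against $\pi$ never exceeds $e^{r_n}$. In sequential prediction, the cumulative logarithmic loss of $\pi$ exceeds that of $v$ by at most $r_n$. A contamination $(1-\eta)v+\eta\pi_1$ is a modification with a constant budget. There are three regimes.

(a) Every prior has an $r$-modification with a Brownian bridge posterior limit if and only if $r_n/\log n\to\infty$.

(b) If $\liminf r_n/\log n>0$, every prior has an $r$-modification whose posterior lies within $O(n^{-1/2})$ of the empirical distribution function.

(c) If $r_n/\log n$ decreases to zero, the corresponding distance can be made at most $(1+o(1))\delta_n$, where

$$\delta_n=\{L_n/(2n)\}^{1/2},\qquad L_n=\log(r_n^{-1}\log n).\tag{1.2}$$

For some priors no $r$-modification achieves a smaller constant, even if the true distribution is held fixed.

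The positive statements hold for all samples outside an $m_n^v$-null set. They do not require $v$ to be dominated, consistent or of large support. Section 2 constructs the modification, Section 3 studies its posterior, and Section 4 proves the converses.

The closest earlier corrections are those of Ray and van der Vaart (2020), who augment a prior in one direction suited to one functional, and of Yiu, Fong, Holmes and Rousseau (2023), who adjust posterior draws afterwards by the Bayesian bootstrap. Neither addresses the least possible cost. Mixing over scales to reach an iterated logarithm goes back to Robbins (1970), and van der Pas and Grünwald (2018) met a factor $\log\log n$ in choosing between two nested exponential families. Our Gaussian limit uses the change of variables in the posterior Laplace transform found in Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015). As in Ray (2017), a slowly growing number of directions is left unshrunk. The lower bounds combine the chain rule for relative entropy, as used by Barron and Hengartner (1998), with a two point argument in the spirit of Brown and Low (1996).

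The rest of this section gives the mixture argument of Brunner and Lo in the form we need. We identify a distribution with its distribution function, write $Fh=\int h\,dF$, and let $\|\cdot\|$ be the uniform norm. Let $\xi$ be a random element independent of $\phi$. Let $\rho(y;\phi,\xi)$ be positive and jointly measurable, with $\int\rho(y;\phi,\xi)\phi(dy)=1$. Define $\pi$ as the law of $F$ in the model

$$\mathcal L\{\phi\}=v,\qquad F(dy)=\rho(y;\phi,\xi)\phi(dy),\qquad X_1,\dots,X_n\mid(\phi,\xi)\ \text{ are iid }F.\tag{1.3}$$

For $\boldsymbol x=(x_1,\dots,x_n)$ put $M(\phi,\boldsymbol x)=E\prod_l\rho(x_l;\phi,\xi)$, the expectation being over $\xi$. When this is finite, the *sub-posterior* $\pi(\cdot\mid\phi,\boldsymbol x)$ is obtained by weighting the law of $\xi$ by $\prod_l\rho(x_l;\phi,\xi)/M(\phi,\boldsymbol x)$. Let $v(d\phi\mid\boldsymbol x)$ be a version of the posterior in the original model, in which the data are iid $\phi$. Put

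$$M(\boldsymbol x)=\int M(\phi,\boldsymbol x)v(d\phi\mid\boldsymbol x),\qquad\mathcal X_n=\{\boldsymbol x:M(\boldsymbol x)<\infty\}.$$

**Lemma 1.1.** *The measures $m_n^\pi$ and $m_n^v$ are equivalent, and both give probability one to $\mathcal X_n$. If $M(\phi,\boldsymbol x)\ge e^{-r_n}$ for all $n,\phi,\boldsymbol x$, then $\pi$ is an $r$-modification of $v$. A version of the posterior on $\mathcal X_n$ is*

$$\pi(\cdot\mid\boldsymbol x)=M(\boldsymbol x)^{-1}\int\pi(\cdot\mid\phi,\boldsymbol x)\,M(\phi,\boldsymbol x)\,v(d\phi\mid\boldsymbol x).\tag{1.4}$$

**Proof.** Since $v(d\phi)\phi^n(d\boldsymbol x)=m_n^v(d\boldsymbol x)v(d\phi\mid\boldsymbol x)$, the joint law in (1.3) is

$$m_n^v(d\boldsymbol x)\,v(d\phi\mid\boldsymbol x)\prod_l\rho(x_l;\phi,\xi)\,P(d\xi).$$

Hence $dm_n^\pi/dm_n^v=M(\boldsymbol x)>0$, and all the assertions follow. ∎

**Remark 1.1.** Say that $F_0$ is *covered* by $v$ if $F_0^n\ll m_n^v$ for all $n$. This is the condition under which the behavior of the posterior at $F_0$ does not depend on the version. For instance, every $F_0$ with a Lebesgue density is covered if $v$ charges the everywhere positive densities. A sample from a covered $F_0$ belongs to $\mathcal X_n$ for all $n$ with probability one.

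## 2. Mixtures of Tilted Distributions

We multiply $\phi$ by small random factors of all sizes. Inserting one more factor changes the prior probability by a known amount, and this will give inequalities for the posterior. The factors are adapted to the quantiles of the distribution that they multiply, which may be far from the data. A geometric number of preliminary steps removes this difficulty.

The budget is assumed to satisfy one of the following.

*Case I.* $\liminf r_n/\log n>0$.

*Case II.* $r_n/\log n$ is nonincreasing for $n\ge2$ and tends to zero.

Put $I_n=\lceil4\log_2n\rceil$. The first lemma divides the budget among the sizes.

**Lemma 2.1.** *There are nondecreasing integers $0\le J_i\le i$ and numbers $0<p_i\le1/4$, $i\ge1$, such that*

$$\Omega_n=\sum_{i\le I_n}(2J_i^2+3p_i)\le r_n/2\quad\text{for all }n.\tag{2.1}$$

*They can be chosen so that $\ell_n=\max_{i\le\log_2n}\log(1/p_i)$ is constant in Case I, while $\ell_n\to\infty$ and $\ell_n\le(1+o(1))L_n$ in Case II. If $r_n/\log n\to\infty$, the choice also gives $J_i\to\infty$.*

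**Proof.** In Case I let $\kappa_i=\inf\{r_n/I_n:I_n\ge i\}$. This sequence is positive and nondecreasing, and it is unbounded if $r_n/\log n\to\infty$. Take $p_i=\min(1/4,\kappa_1/12)$ and $J_i=\min(i,\lfloor(\kappa_i/8)^{1/2}\rfloor)$. Each term of $\Omega_n$ is at most $\kappa_i/2\le r_n/(2I_n)$.

In Case II let $u_i=r_{2^i}/(ir_2)$. Then $u_1=1$, $u_i$ decreases to zero, and $iu_i$ is nondecreasing. Take $J_i=0$ and

$$p_i=cu_i\{1+\log_2(1/u_i)\}^{-2},\qquad c=\min(1/4,r_2/120).$$

For $m\ge0$, consider the indices $i\le I$ with $2^{-m-1}<u_i\le2^{-m}$. If $i'$ is the largest of them, their $u_i$ add up to at most $2i'u_{i'}\le2Iu_I$. Summing over $m$ gives $\sum_{i\le I}p_i\le4cIu_I$. For $n\ge2$ and $I=I_n$ we have $u_I\le r_n/(r_2\log_2n)$ and $I\le5\log_2n$, so $\Omega_n\le60cr_n/r_2\le r_n/2$. Also $\Omega_1=0$. Finally, $u_i\ge r_n/(r_2\log_2n)$ for $i\le\log_2n$, which gives the bound on $\ell_n$. ∎

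In both cases $\Omega_n=O(\log^3n)$ and $1\le\ell_n=O(\log\log n)$.

Fix any $\epsilon\in(0,1)$ small enough that $(1-\epsilon)e^{-\epsilon}\ge e^{-r_1/2}$. Put $\beta(I)=\sum_{i>I}(i+1)2^{1-i/2}$. Since $n\beta(I_n)\to0$, there is $i_0\ge1$ such that

$$2n\,\beta(\max(I_n,i_0))\le\epsilon\quad\text{for all }n\ge1.\tag{2.2}$$

In Sections 2 and 3, the constants $C$ and the meaning of "large $n$" depend only on $d$, $r$ and $\epsilon$.

We first define a random array of exponents. For $i>i_0$ and $j\ge1$ let

$$q_{ij}=J_i/(J_i+1)\ \text{ if }j\le J_i,\qquad q_{ij}=p_ij^{-4}\ \text{ if }j>J_i.$$

Then $q_{ij}\ge p_ij^{-4}$ and $\log(1/q_{ij})\ge1/(i+1)$. For an integer array $G=(G_{ij})$ put

$$e_i(G)=\sum_j|G_{ij}|\log(1/q_{ij}),\qquad\mathcal G=\{G:e_i(G)\le2^{i/2}\text{ for all }i>i_0\}.$$

Let $\Lambda$ be the law on $\mathcal G$ under which the rows are independent, and row $i$ takes each permitted value with probability proportional to $e^{-e_i}$. Thus a row consists of independent variables with $P(G_{ij}=m)=q_{ij}^{|m|}(1-q_{ij})/(1+q_{ij})$, conditioned on $e_i\le2^{i/2}$. The conditioning makes $e_i$ stochastically smaller. Therefore

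$$\Lambda(e_i=0)\ge\prod_j\frac{1-q_{ij}}{1+q_{ij}}\ge e^{-2J_i^2-3p_i},\qquad\int e^{e_i/2}d\Lambda\le\prod_j\frac{(1+q_{ij}^{1/2})^2}{1+q_{ij}}\le e^{i+2}.\tag{2.3}$$

Here we used $\log\{(1+q)/(1-q)\}\le2q/(1-q)$, and bounded each factor of the second product by $\min(2,1+2q_{ij}^{1/2})$. By (2.3), the function

$$\Psi(G)=\sum_{i>i_0}\exp\{e_i(G)/2-2i-2\}$$

has $\int\Psi\,d\Lambda\le1$. Let $\Lambda^*$ be the probability proportional to $\Psi\,d\Lambda$. Then $d\Lambda^*\ge\Psi\,d\Lambda$.

Next we define the directions of tilting. Let $Q$ be a distribution on $\mathbb R^d$ and let $k\ge1$. In each coordinate, the *$k$-rays* are $\emptyset$, $\mathbb R$, $(-\infty,y_l)$ and $(-\infty,y_l]$, where $y_l$ is the smallest marginal quantile of $Q$ of order $l2^{-k}$, $0<l<2^k$. A *$k$-orthant* is a product of $d$ such rays, and a *$k$-set* is a difference of two $k$-orthants. The $k$-orthants are closed under intersection and include the $(k-1)$-orthants. Counted with repetitions, there are $2^{2d(k+1)}$ $k$-sets.

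For $t\in\mathbb R^d$, take in each coordinate the largest $k$-ray inside, and the smallest $k$-ray containing, the corresponding side of $(-\infty,t]$. This gives $k$-orthants $O_k(t)\subset(-\infty,t]\subset O_k^+(t)$, and $O_k(t)$ increases with $k$. Each open interval cut out by the quantiles has marginal probability at most $2^{-k}$. Hence, whether or not $Q$ has atoms,

$$Q(O_k^+(t)\setminus O_k(t))\le d2^{-k}.\tag{2.4}$$

The functions of *level $k$* are $\theta1_A$, where $A$ is a $k$-set and $\theta\in[-1,1]$ is a multiple of $2^{-k}$. List them level by level, with repetitions, as $h_1,h_2,\dots$, in an order that depends on their labels and not on $Q$. A function of level $k$ has index at most $2^{Ck}$. For $G\in\mathcal G$ define

$$W=\sum_{i,j}G_{ij}\log(1+2^{-i}h_j),\qquad Q_G(dy)=e^{W(y)}Q(dy)/Qe^W.$$

These objects are jointly measurable in $(Q,G,y)$. Row $i$ contributes at most $(i+1)2^{1-i/2}$ to $\|W\|$. So (2.2) with $n=1$ gives

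$$e^{-\epsilon}\le e^W/Qe^W\le e^\epsilon.\tag{2.5}$$

Write $T(Q,G)=\prod_l\{e^{W(x_l)}/Qe^W\}$. If the rows $i\le I_n$ vanish, then $T(Q,G)\ge e^{-\epsilon}$ by (2.2). Hence, by (2.3),

$$\int T(Q,G)\Lambda(dG)\ge e^{-\Omega_n-\epsilon}\quad\text{for all }Q\text{ and }\boldsymbol x.\tag{2.6}$$

We can now define the prior. Let $N,G,G^1,G^2,\dots$ be independent, with $P(N=m)=(1-\epsilon)\epsilon^m$ for $m\ge0$, $\mathcal L\{G\}=\Lambda$ and $\mathcal L\{G^m\}=\Lambda^*$. Put

$$Q^0=\phi,\qquad Q^m=(Q^{m-1})_{G^m},\qquad Q=Q^N,\qquad F=Q_G.\tag{2.7}$$

The directions are recomputed at each step. This is a model of the form (1.3), in which $\rho$ is the product of the successive density factors. With prior probability at least $1-\epsilon$, we have $\|\log\rho\|\le\epsilon$.

Given the data and everything before the last step, the law of $G$ is proportional to $T(Q,G)\Lambda(dG)$. Denote this law by $P_{Q,\boldsymbol x}$ and its expectation by $E_{Q,\boldsymbol x}$. We need $G$ to stay away from the boundary of $\mathcal G$. Let

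$$\Gamma=\{G\in\mathcal G:e_i(G)\le\tfrac12\,2^{i/2}\text{ whenever }2^i\ge n^{1/8}\},$$

and define $\Gamma'$ in the same way with $1/4$ in place of the factor $1/2$. Call $(Q,\boldsymbol x)$ *regular* if $P_{Q,\boldsymbol x}(\Gamma')\ge1-1/n$.

**Lemma 2.2.** *For all $n,\phi,\boldsymbol x$, $M(\phi,\boldsymbol x)\ge e^{-r_n}$. For large $n$ and every $(\phi,\boldsymbol x)$ with $M(\phi,\boldsymbol x)<\infty$, the sub-posterior probability that $(Q,\boldsymbol x)$ is regular is at least $1-1/n$.*

**Proof.** Let $T_m=\prod_{s=1}^mT(Q^{s-1},G^s)$, with $T_0=1$. By (2.6),

$$M(\phi,\boldsymbol x)=E\{T_N\,T(Q,G)\}\ge e^{-\Omega_n-\epsilon}ET_N.$$

Since $ET_N\ge1-\epsilon$, the first assertion follows from (2.1) and the choice of $\epsilon$.

The inequality $\Psi\,d\Lambda\le d\Lambda^*$ lets us treat the last step as one more preliminary step:

$$E\{\Psi(G)\,T_N\,T(Q,G)\}\le\sum_{m\ge0}(1-\epsilon)\epsilon^mET_{m+1}\le\epsilon^{-1}ET_N.$$

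Thus the sub-posterior mean of $\Psi(G)$ is at most $\epsilon^{-1}e^{\Omega_n+\epsilon}=\exp\{O(\log^3n)\}$. Outside $\Gamma'$, some $i$ with $2^{i/2}\ge n^{1/16}$ gives

$$\Psi(G)\ge\exp(2^{i/2}/8-2i-2)\ge\exp(n^{1/16}/9)$$

for large $n$. The sub-posterior probability of $G\notin\Gamma'$ is therefore at most $n^{-2}$. Now apply Markov's inequality to $1-P_{Q,\boldsymbol x}(\Gamma')$. ∎

## 3. Limiting Posterior Distributions for the Modified Prior

Let $\hat F_n$ be the empirical distribution, and put $Z_n=n^{1/2}(F-\hat F_n)$. We regard $Z_n$ both as a function of $t\in\mathbb R^d$ and as a signed measure. The Brownian bridge based on $\hat F_n$ is

$$B_n(A)=n^{-1/2}\sum_l\zeta_l\{1_A(x_l)-\hat F_n(A)\},\qquad B_n(t)=B_n((-\infty,t]),$$

where the $\zeta_l$ are iid standard normal. Laws of processes are compared in the bounded Lipschitz distance $d_{BL}$. This is the supremum of the differences of expectations of functionals that are measurable for the projection $\sigma$-field, bounded by one, and Lipschitz with constant one for the uniform norm.

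**Lemma 3.1.** *Let $a$ be an integer array with finitely many nonzero entries, all in rows $i>i_0$ with $2^i\ge n^{1/8}$. Suppose $e(a)=\sum_ie_i(a)\le n^{1/16}/4$. Put*

$$g=\sum_{i,j}a_{ij}\log(1+2^{-i}h_j),\qquad R_a=\exp\{n\hat F_ng-n\log Fe^g\}.$$

*Then, for all $Q$ and $\boldsymbol x$,*

$$e^{-e(a)}P_{Q,\boldsymbol x}(\Gamma')\le E_{Q,\boldsymbol x}\{R_a1_\Gamma\}\le e^{e(a)}.\tag{3.1}$$

**Proof.** We have $T(Q,G+a)=R_aT(Q,G)$. The triangle inequality for $e_i$ gives $\Gamma'\subset\Gamma+a\subset\mathcal G$. On $\Gamma$, translation by $a$ affects finitely many rows, and changes their $\Lambda$-probability by a factor between $e^{-e(a)}$ and $e^{e(a)}$. Therefore $E_{Q,\boldsymbol x}\{R_a1_\Gamma\}$ is within these factors of $P_{Q,\boldsymbol x}(\Gamma+a)$. ∎

Let $k_n=\lfloor(2/3)\log_2n\rfloor$. Let $A$ be a $k$-set with $k\le k_n$, and let $s=\theta2^{-i}$, where $\theta1_A$ has level $k$ and $n^{1/8}\le2^i\le n$. Apply Lemma 3.1 to the array with a single entry $1$ in the corresponding place. Its $e(a)$ is at most $\ell_n+Ck=O(\log n)$. For large $n$ and all $z>0$, Markov's inequality gives

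$$P_{Q,\boldsymbol x}\Big(\Gamma\cap\Big\{\hat F_n(A)\log(1+s)-\log(1+sF(A))>\frac{\ell_n+Ck+z}n\Big\}\Big)\le e^{-z}.\tag{3.2}$$

This inequality takes the place of Bernstein's inequality in the usual chaining argument with brackets.

**Lemma 3.2.** *Let $n$ be large, $(Q,\boldsymbol x)$ regular and $1\le k\le k_n$. With $P_{Q,\boldsymbol x}$-probability at least $1-2^{-k}-1/n$,*

$$\sup_t|Z_n(t)-Z_n(O_k(t))|\le Ck2^{-k/2}\ell_n^{1/2}+Cn^{-1/6},\qquad\|Z_n\|\le C2^{k/2}\ell_n^{1/2}.\tag{3.3}$$

*Moreover,*

$$\sup_t\hat F_n(O_k^+(t)\setminus O_k(t))\le C2^{-k}.\tag{3.4}$$

**Proof.** For $k\le m\le k_n$, let $s_m$ be the largest integer power of $2$ not exceeding $(2^m\ell_n/n)^{1/2}$. For large $n$, $1/n\le s_m\le n^{-1/8}\le1/2$. Use (3.2) for every $m$-set $A$, with $s=\pm s_m$. Take $z$ to be a multiple of $m$ large enough that the exceptional probabilities at level $m$ add up to at most $2^{-m-1}$.

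Recall that $s-s^2\le\log(1+s)\le s$ for $|s|\le1/2$. With the stated probability we obtain, for all these $m$ and $A$,

$$|F(A)-\hat F_n(A)|\le s_m\hat F_n(A)+Cm\ell_n/(ns_m).$$

Since $\hat F_n(A)\le F(A)+|F(A)-\hat F_n(A)|$, it follows that

$$|Z_n(A)|\le C\ell_n^{1/2}\{2^{m/2}F(A)+m2^{-m/2}\}.\tag{3.5}$$

By (2.4) and (2.5), the $m$-sets $O_m(t)\setminus O_{m-1}(t)$ and $O_m^+(t)\setminus O_m(t)$ have $F$-probability at most $C2^{-m}$. For these sets the right side of (3.5) is at most $Cm2^{-m/2}\ell_n^{1/2}$.

Split $(-\infty,t]\setminus O_k(t)$ into the sets $O_m(t)\setminus O_{m-1}(t)$, $k<m\le k_n$, and a remainder contained in $A=O_{k_n}^+(t)\setminus O_{k_n}(t)$. On the remainder, the absolute value of $Z_n$ is at most

$$n^{1/2}\max\{F(A),\hat F_n(A)\}\le Cn^{-1/6}+|Z_n(A)|.$$

Summation gives the first bound in (3.3). The second follows on applying (3.5) to $O_k(t)$.

Finally, (3.5) for $O_k^+(t)\setminus O_k(t)$ gives (3.4), because $k2^{k/2}(\ell_n/n)^{1/2}\le1$ for large $n$. Inequality (3.4) does not involve $G$ and has been proved on an event of positive probability, so it holds outright. ∎

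**Theorem 3.1.** *Let $r$ be a budget in Case I or II. For every prior $v$, the prior $\pi$ defined by (2.7) is an $r$-modification of $v$. Its posterior (1.4) has the following properties, uniformly over all $v$ and all $\boldsymbol x\in\mathcal X_n$.*

(a) *If $r_n/\log n\to\infty$, then*

$$d_{BL}\big(\mathcal L\{n^{1/2}(F-\hat F_n)\mid\boldsymbol x\},\ \mathcal L\{B_n\mid\boldsymbol x\}\big)\to0\quad\text{and}\quad n^{1/2}\|E\{F\mid\boldsymbol x\}-\hat F_n\|\to0.$$

(b) *In Case I, $E\{\|F-\hat F_n\|\mid\boldsymbol x\}\le Cn^{-1/2}$.*

(c) *In Case II, $\pi(\|F-\hat F_n\|>\gamma\delta_n\mid\boldsymbol x)\to0$ for every $\gamma>1$.*

**Proof.** By Lemmas 1.1 and 2.2, $\pi$ is an $r$-modification of $v$. For large $n$, its posterior is a mixture of the laws of $Q_G$ under $P_{Q,\boldsymbol x}$, with weight at least $1-1/n$ on regular pairs. It is therefore enough to have estimates that are uniform over regular pairs.

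*Part* (b). Here $\ell_n$ is constant. By (3.3),

$$\pi(\|Z_n\|>C2^{k/2}\mid\boldsymbol x)\le2^{-k}+2/n,\qquad1\le k\le k_n.$$

Also $\|Z_n\|\le n^{1/2}$ always. Summing over the levels gives, for another constant $C'$,

$$E\big\{\|Z_n\|\,1\{\|Z_n\|>C2^{k/2}\}\mid\boldsymbol x\big\}\le C'(2^{-k/2}+n^{-1/6}).\tag{3.6}$$

Taking $k=1$ proves (b).

*Part* (c). Fix $k$ and put $\lambda_n=(8\ell_n/n)^{1/2}$. Choose $i$ with $2^{-i-1}<\lambda_n\le2^{-i}$. There is a multiple $\theta\le1$ of $2^{-k}$ such that $s=\theta2^{-i}$ lies in $[\lambda_n,(1+2^{1-k})\lambda_n]$. For $\lambda=\log(1\pm s)$, Hoeffding's lemma gives

$$\log(1\pm sF(A))\le\lambda F(A)+\lambda^2/8.$$

Use (3.2) with both signs and $z=\ell_n^{1/2}$. With probability tending to one, every $k$-orthant $O$ satisfies

$$|F(O)-\hat F_n(O)|\le(1+o(1))\Big(\frac s8+\frac{\ell_n}{ns}\Big)\le(1+2^{-k}+o(1))\Big(\frac{\ell_n}{2n}\Big)^{1/2}.$$

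Combine this with (3.3) and $\ell_n\le(1+o(1))L_n$. With probability at least $1-2^{-k}-o(1)$,

$$\|F-\hat F_n\|\le(1+Ck2^{-k/2}+o(1))\delta_n.$$

Since $k$ is arbitrary, (c) follows.

*Part* (a). Fix $k$ and let $A_1,\dots,A_b$ be the $k$-orthants. Their indicators have indices $j_1,\dots,j_b$ that do not depend on $Q$. Let $V=(Z_n(A_m))_{m\le b}$, and let $\Sigma(F)$ be the covariance matrix of these indicators under $F$. We claim that the distance between the law of $V$ and $N(0,\Sigma(\hat F_n))$ tends to zero, uniformly over regular pairs.

By Lemma 3.2, $\|Z_n\|$ is tight along any sequence of regular pairs. It suffices to consider a subsequence along which $\Sigma(\hat F_n)\to\Sigma$ and $V$ converges in law to some $V_\infty$. The $A_m$ are closed under intersection, so $\Sigma(F)\to\Sigma$ in probability.

Since $J_i$ increases to infinity, we can choose $i=i(n)$ so that $\tau_n=n^{1/2}2^{-i}$ satisfies $\tau_n\to0$ and $\tau_nJ_i\to\infty$. Given $u\in\mathbb R^b$, let $a_{ij_m}=\lfloor u_m/\tau_n\rfloor$, and let the other entries of $a$ vanish. Eventually all $j_m\le J_i$, so

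$$e(a)\le\sum_m|a_{ij_m}|/J_i\to0.$$

In Lemma 3.1 we now have $g=n^{-1/2}\sum_mu_{n,m}1_{A_m}$ with $u_n\to u$. Taylor expansion gives, uniformly in $F$,

$$\log R_a=-u_n^{\top}V-\tfrac12u_n^{\top}\Sigma(F)u_n+O(n^{-1/2}).$$

The same expansion for $2a$ shows that $R_a^2/R_{2a}$ is bounded. By (3.1) for $2a$, the variables $R_a1_\Gamma$ are bounded in $L_2$. By (3.1) for $a$, their means tend to one. Hence

$$E\exp(-u^{\top}V_\infty)=\exp(\tfrac12u^{\top}\Sigma u)\quad\text{for all }u,$$

which proves the claim.

It follows that the $d_{BL}$-distance between the laws of $t\mapsto Z_n(O_k(t))$ and $t\mapsto B_n(O_k(t))$ tends to zero uniformly. The first process approximates $Z_n$ by (3.3). For the second, the sets $(-\infty,t]\setminus O_k(t)$ have $\hat F_n$-probability at most $C2^{-k}$, by (3.4). They are differences of orthants, and so belong to a Vapnik–Chervonenkis class whose index depends only on $d$. Their covering numbers in $L_2(\hat F_n)$ at radius $\eta<1$ are thus at most $(C/\eta)^C$. Dudley's entropy bound gives

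$$E\sup_t|B_n(t)-B_n(O_k(t))|\le C(k2^{-k})^{1/2};\tag{3.7}$$

see van der Vaart and Wellner (1996), Theorem 2.6.4 and Corollary 2.2.8. Letting $n\to\infty$ and then $k\to\infty$ proves the first assertion of (a).

For the second assertion, truncate $Z_n(t)$ symmetrically at a large constant. The mean of the truncated variable tends to zero uniformly in $t$, since $B_n(t)$ is symmetric. The truncation error is controlled by (3.6). ∎

**Corollary 3.1.** *For every prior $v$ and every $\eta\in(0,1)$, there is a prior $\pi_1$ such that $\pi=(1-\eta)v+\eta\pi_1$ satisfies*

$$\pi\big(\|F-\hat F_n\|>\gamma\{\log\log n/(2n)\}^{1/2}\mid\boldsymbol x\big)\to0\quad\text{for every }\gamma>1,$$

*uniformly outside an $m_n^\pi$-null set. If $v$ is a prior on the distributions on the positive integers, $\pi_1$ can be chosen on the same space so that the posterior is consistent at every such distribution.*

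**Proof.** Take $r_n=-\log(1-\eta)$ for all $n$, so that $L_n\sim\log\log n$. By (2.1) and (2.3), the event $\{N=0,\,G=0\}$ has probability at least $(1-\epsilon)e^{-r_1/2}\ge1-\eta$. On this event $F=\phi$. Thus $\pi$ has the required form, and Theorem 3.1(c) applies.

On the integers, first mix $v$ with a small point mass at a distribution of full support, and then argue as above with a smaller $\eta$. Every sample now has positive marginal probability, so it belongs to $\mathcal X_n$. Consistency follows from the Glivenko–Cantelli theorem. ∎

On the integers, then, the everywhere consistent priors are dense in total variation, although by Freedman (1965) they are meager in the weak topology. The constant in Corollary 3.1 is that of the Chung–Smirnov law for $\hat F_n$.

**Remark 3.1.** If $\|\hat F_n-F_0\|\to0$, then $B_n$ converges in law to the $F_0$-Brownian bridge. This follows from the argument for (3.7), applied with the $k$-orthants of $F_0$. In the setting of Theorem 3.1(a), the posterior of $n^{1/2}(F-\hat F_n)$ therefore converges to that bridge almost surely under every covered $F_0$. The posterior mean may replace $\hat F_n$ as the center.

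**Remark 3.2.** A right censored observation is a point of $\mathbb R^2$, so a joint prior for the survival function $S$ and the censoring distribution induces a prior $v$ with $d=2$. Suppose the censoring is iid and independent of survival, $F_0$ is covered, and observed times exceed $t_0$ with positive probability. On $[0,t_0]$, $S$ is the product-limit functional of $F$. This functional is compactly differentiable (Gill and Johansen (1990)), and its value at $\hat F_n$ is the Kaplan–Meier estimator $\hat S_n$.

If $r_n/\log n\to\infty$, Remark 3.1 and the conditional delta method (van der Vaart and Wellner (1996), Theorem 3.9.11) show that the posterior of $n^{1/2}(S-\hat S_n)$ converges in probability to the limiting sampling distribution of that estimator. The modified prior need not keep $S$ independent of the censoring distribution.

## 4. Lower Bounds for the Cost of a Modification

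In this section $\pi$ is any prior, not necessarily of the form (2.7). Let $K$ denote the Kullback–Leibler divergence, and put $D_n=K(F_0^n,m_n^\pi)$. If $\pi$ is an $r$-modification of $v$, then

$$D_n\le K(F_0^n,m_n^v)+r_n.\tag{4.1}$$

The first term on the right is bounded if $v$ has an atom at $F_0$. It is $O(\log n)$ if $v$ is a smooth positive prior on a regular parametric family containing $F_0$ (Clarke and Barron (1990)).

Suppose all $D_n$ are finite. The sequence is nondecreasing, and the chain rule gives

$$D_{2n}-D_n=E_0K(F_0^n,H_{\boldsymbol X}),\qquad H_{\boldsymbol x}=\int F^n\,\pi(dF\mid\boldsymbol x),\tag{4.2}$$

where $E_0$ refers to a sample $\boldsymbol X$ of size $n$ from $F_0$. Posterior mass away from $F_0$ is thus paid for at each doubling of the sample size.

**Theorem 4.1.** *Let $F_0$ have infinite support and let all $D_n$ be finite. Suppose the finite dimensional posterior distributions of $n^{1/2}(F-\hat F_n)$ converge, in $F_0$-probability, to those of the $F_0$-Brownian bridge. Then $D_n/\log n\to\infty$.*

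*Consequently, if $K(F_0^n,m_n^v)=O(\log n)$ and $\liminf r_n/\log n<\infty$, no $r$-modification of $v$ has this limit at $F_0$.*

**Proof.** The indicators of the sets $(-\infty,t]$ span a dense subspace of the infinite dimensional space $L_2(F_0)$. For any $b$ we may therefore choose $t_1,\dots,t_b$ at which the bridge has a nonsingular covariance matrix $\Sigma$. Let $U$ be the vector of values of $n^{1/2}(\hat F_n-F_0)$ at these points. Let $U'$ be the same vector for a second sample $\boldsymbol X'$ of size $n$, with empirical distribution $\hat F_n'$.

By (4.2), $D_{2n}-D_n$ is the divergence between two laws of $(\boldsymbol X,\boldsymbol X')$. Under the first, the samples are independent and come from $F_0$. Then $(U,U')$ converges in law to $(Y_1,Y_2)$, where $Y_1$ and $Y_2$ are independent $N(0,\Sigma)$.

Under the second, $\boldsymbol X$ comes from $F_0$, $F$ is drawn from $\pi(\cdot\mid\boldsymbol X)$, and $\boldsymbol X'$ comes from $F$. At the chosen points,

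$$U'-U=n^{1/2}(F-\hat F_n)+n^{1/2}(\hat F_n'-F).$$

Given $\boldsymbol X$, the first term is asymptotically $N(0,\Sigma)$ by assumption. Given $(\boldsymbol X,F)$, so is the second, by the central limit theorem, because $F(t_l\wedge t_m)\to F_0(t_l\wedge t_m)$ in probability. Hence $(U,U')$ converges in law to $(Y_1,Y_1+2^{1/2}Y_2)$.

Divergence does not increase under a measurable map, and it is jointly lower semicontinuous for weak convergence. Therefore

$$\liminf(D_{2n}-D_n)\ge EK\big(N(0,\Sigma),N(Y_1,2\Sigma)\big)=\tfrac b2\log2.$$

Since $b$ is arbitrary, $D_{2^i}/i\to\infty$. Monotonicity gives the first assertion, and (4.1) gives the second. ∎

Below the logarithmic budget, the posterior must sometimes fail to move away from an atom of $v$.

**Lemma 4.1.** *Assume Case II. Let $v$ have an atom at a distribution $F_0$ with a Lebesgue density, let $\pi$ be an $r$-modification of $v$, and let $0<\gamma<1$. There are distributions $F^{(n)}$, with $dF^{(n)}/dF_0\to1$ uniformly, such that*

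$$\limsup_nE_{F^{(n)}}\,\pi(\|F-\hat F_n\|>\gamma\delta_n\mid\boldsymbol X)=1.$$

**Proof.** Choose $A=\{y:y_1\le t\}$ with $F_0(A)=1/2$. It is an increasing limit of orthants, so $|F(A)-\hat F_n(A)|\le\|F-\hat F_n\|$. Fix $\gamma<\gamma_1<1$ and put $\eta=(\gamma_1-\gamma)/2$. For large $n$, let $dF^{(n)}/dF_0$ equal $1+2\gamma_1\delta_n$ on $A$ and $1-2\gamma_1\delta_n$ elsewhere. Since $n\delta_n^2\to\infty$, under $F^{(n)}$ we have

$$\hat F_n(A)=\tfrac12+\gamma_1\delta_n+o_p(\delta_n).$$

Put $w(\boldsymbol x)=\pi(F(A)>1/2+\eta\delta_n\mid\boldsymbol x)$. It suffices to show that $\liminf E_{F^{(n)}}w(\boldsymbol X)=0$.

Suppose not. Then, for some $c>0$ and all large $n$, the event $\{w\ge c\}$ has probability at least $c$ under $F^{(n)}$. Under $F^{(n)}$, the log likelihood ratio of the sample against $F_0$ has mean $\gamma_1^2L_n+o(1)$ and variance $O(L_n)$. It is thus below $\gamma_1L_n$ with probability tending to one. For large $n$, it follows that

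$$F_0^n(w\ge c)\ge(c/2)e^{-\gamma_1L_n}.$$

Now let $w(\boldsymbol x)\ge c$. Consider the event that more than a fraction $1/2+\eta\delta_n/2$ of the second sample falls in $A$. By Chebyshev's inequality, its probability is $o(1)$ under $F_0^n$ and at least $c-o(1)$ under $H_{\boldsymbol x}$, uniformly in such $\boldsymbol x$. Pinsker's inequality gives $K(F_0^n,H_{\boldsymbol x})\ge c^2$ for large $n$. By (4.2), there is $i_1\ge1$ such that

$$D_{2n}-D_n\ge(c^3/2)(r_n/\log n)^{\gamma_1}\quad\text{for all }n\ge2^{i_1}.$$

Sum over powers of two, and use the monotonicity of $r_n/\log n$. For $n=2^I$,

$$\frac{D_n}{r_n}\ge\frac{c^3(I-i_1)}{2I\log2}\Big(\frac{\log n}{r_n}\Big)^{1-\gamma_1}\to\infty.$$

This contradicts (4.1), which gives $D_n=O(r_n)$. ∎

Lemma 4.1 shows that Theorem 3.1(c) cannot be improved even when $v$ is a point mass. The loss also occurs at fixed true distributions.

**Theorem 4.2.** *Assume Case II. Let $v$ have atoms at an $L_1$-dense set of Lebesgue probability densities, and let $\pi$ be any $r$-modification of $v$. Then every $F_0$ whose density lies outside a certain meager set of densities satisfies*

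$$\limsup_nE_0\,\pi(\|F-F_0\|>\gamma\delta_n\mid\boldsymbol X)=1\quad\text{for all }\gamma<1.$$

*For the modification (2.7), the same expectation tends to zero for all $\gamma>1$ and every $F_0$ with a density.*

**Proof.** An $m_n^v$-null set is null under sampling from each atom, and hence, by $L_1$ approximation, under sampling from each density. So every density is covered by $v$, and by $\pi$.

For $m\ge2$, let $\mathcal U_m$ be the set of densities $f$ for which some $n\ge m$ with $L_n>0$ satisfies

$$E_f\,\pi\big(\|F-\hat F_n\|>(1-1/m)\delta_n\mid\boldsymbol X\big)>1-1/m.$$

For fixed $n$ the left side is $L_1$-continuous in $f$, so $\mathcal U_m$ is open. By Lemma 4.1, its closure contains the dense set of atoms. The densities form a complete metric space, and $\bigcap_m\mathcal U_m$ is a residual subset of it. Since $\|\hat F_n-F_0\|=O_p(n^{-1/2})=o_p(\delta_n)$, the first assertion holds on this subset. The same estimate and Theorem 3.1(c) give the second. ∎

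## 5. Concluding Remarks

For a given budget, the random operation (2.7) is the same for every prior and does not depend on the sample size. With $r_n$ of order $\log n\,\log\log n$, say, it produces a Brownian bridge limit. By (4.1), it also preserves the order of any bound on the cumulative Kullback–Leibler risk that grows like a positive power of $n$. We do not claim that it preserves Hellinger contraction rates of the posterior itself, and it was not designed for computation.

The thresholds describe what can be guaranteed for all priors. A particular prior may be cheaper to repair, and the mixtures of Brunner and Lo (1996) need no repair at all. Theorem 4.1 shows that, at each infinitely supported $F_0$ where the Brownian bridge limit holds, such a prior has already paid more than any multiple of $\log n$.

## References

Barron, A. and Hengartner, N. (1998). Information theory and superefficiency. Ann. Statist. **26**, 1800-1825.

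Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. Ann. Statist. **24**, 2524-2535.

Brunner, L. J. and Lo, A. Y. (1996). Limiting posterior distributions under mixture of conjugate priors. Statist. Sinica **6**, 187-197.

Castillo, I. and Nickl, R. (2014). On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. Ann. Statist. **42**, 1941-1969.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. Ann. Statist. **43**, 2353-2383.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. IEEE Trans. Inform. Theory **36**, 453-471.

Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. Ann. Math. Statist. **36**, 454-456.

Freedman, D. A. and Diaconis, P. (1983). On inconsistent Bayes estimates in the discrete case. Ann. Statist. **11**, 1109-1118.

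Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. Ann. Statist. **18**, 1501-1555.

Kim, Y. and Lee, J. (2004). A Bernstein–von Mises theorem in the nonparametric right-censoring model. Ann. Statist. **32**, 1492-1512.

Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. Ann. Statist. **15**, 360-375.

Ray, K. (2017). Adaptive Bernstein–von Mises theorems in Gaussian white noise. Ann. Statist. **45**, 2511-2536.

Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. Ann. Statist. **48**, 2999-3020.

Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. Ann. Statist. **40**, 1489-1523.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist. **41**, 1397-1409.

Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

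van der Pas, S. and Grünwald, P. (2018). Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. Statist. Sinica **28**, 229-253.

van der Vaart, A. W. and Wellner, J. A. (1996). Weak Convergence and Empirical Processes. Springer-Verlag, New York.

Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2023). Semiparametric posterior corrections. arXiv:2306.06059.
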